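# A Linear-Time Algorithm for All Algebraic Divisor Methods of Apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divisor methods distribute $k$ seats among $n$ parties by means of an increasing sequence of divisors. The algorithms of Cheng and Eppstein and of Reitzig and Wild take time $O(n)$ when this sequence is almost linear. The known bound for general sequences is $O(n\log(2+k/n))$.

We use the same unit-cost model, in which a divisor and the rank of a number among the divisors are available in constant time. We give a deterministic algorithm that needs no parameters of the method. For every house size, it takes time $O(n)$ on each almost linear sequence and on each sequence with a semialgebraic continuation. On log-concave sequences it takes time $O(n+n\log^+(k/n^2))$.

More generally, suppose the density of the divisors follows a power law up to a bounded additive error and a relative error modulus $\omega$. Then the time is $O\bigl(n+n\log^+(k/n^2)/\log(1/\omega(k/n))\bigr)$. We prove that this is optimal, for all $n$, $k$ and $\omega$, among deterministic algorithms that access the method as a black box. For such algorithms, linear time for all house sizes is possible exactly when $\omega$ decays polynomially.

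## 1. Introduction

In an apportionment problem, $k$ identical *seats* have to be shared among $n$ *parties* with *votes* $v_1,\dots,v_n$. The parties may be lists in an election or the states of a federation, and $k$ is called the *house size*. The books by Balinski and Young [BY01] and Pukelsheim [Puk14] explain why *divisor methods* are the usual choice. Such a method fixes divisors $d_0<d_1<\cdots$ and awards one seat for each of the $k$ smallest quotients $d_j/v_i$. We ask for which divisor sequences the $k$th quotient can be found in time $O(n)$.

Ito and Inoue [II04] report linear time for the five classical methods. Cheng and Eppstein [CE14] obtain it for all sequences within constant distance of an arithmetic progression. They also note that their approach works when the rank functions of the parties are close to affine images of one common function. This covers pure powers and geometric sequences, given the corresponding arithmetic operations. It does not cover $d_j=j+\sqrt j$, whose rank function has two unbounded terms that scale differently with the votes.

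Reitzig and Wild [RW15; RW24] give a much simpler linear-time algorithm, and the selection approach has recently been applied to entropy coding [Sze26]. They assume throughout that $d$ has a continuation $\delta$ whose inverse takes constantly many arithmetic operations. Their main result [RW15, Theorem 3] additionally requires a linear sandwich
$$\alpha x+\underline\beta\;\le\;\delta(x)\;\le\;\alpha x+\overline\beta\qquad(x\ge0) \tag{1}$$
with $\alpha>0$ and $0\le\underline\beta\le\alpha$.

For other sequences, one can use the algorithm of Frederickson and Johnson [FJ82] for selection from sorted lists, which takes time $O(n\log(2+k/n))$; see also [KKZZ19]. This is optimal in the comparison model for unrelated lists [FJ82; Hoc94]. Sorting the votes would allow selection from a sorted matrix [FJ84], but sorting already costs more than linear time, as Cheng and Eppstein point out.

| Divisor sequence | Bound from the work above | This article |
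|---|---|---|
| almost linear, as in (1) | $O(n)$ | $O(n)$ |
| $(j+1)^p$ with $p>0$ | $O(n)$, using real powers | $O(n)$ |
| algebraic, e.g. $j+\sqrt j$ or $1+\sqrt j$ | $O(n\log(2+k/n))$ | $O(n)$ |
| log-concave, e.g. $\log(j+2)$ or $2^{\sqrt j}$ | $O(n\log(2+k/n))$ | $O(n+n\log^+(k/n^2))$ |
| gaps between two positive constants | $O(n\log(2+k/n))$ | $O(n+n\log^+(k/n^2))$ |
| $2^j$ | $O(n)$, using $\log$ and $\exp$ | $O(n+n\log^+(k/n^2))$ |

*Table 1: Deterministic worst-case times for a fixed sequence and unsorted votes, with unit-cost access to divisors and ranks. Logarithms are binary, and $\log^+x=\max\{0,\log x\}$.*

We show that the sandwich is not needed. If the arithmetic operations that compute $\delta^{-1}$ are $+,-,\times,\div$, roots and comparisons, then the standing assumptions of Reitzig and Wild already imply linear time for every house size. The same algorithm retains linear time under (1), however $\delta^{-1}$ is evaluated. It also extends the range of linear time for all log-concave sequences from $k=O(n)$ to $k=O(n^2)$.

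Section 2 fixes the model and two conditions on divisor sequences. Section 3 develops the algorithm and its running time (Theorem 6). Section 4 shows that no deterministic black-box algorithm has a better dependence on $n$ and $k$ under either condition. The appendices contain the proofs of the lemmata and an index of notation.

## 2. Divisor Methods and Regularity Formalized

Let $n\ge2$, $k\ge1$ and $v_1,\dots,v_n>0$. A *divisor sequence* $d=(d_j)_{j\ge0}$ is nonnegative, strictly increasing and unbounded. Let $\mathcal A$ be the multiset of all quotients $d_j/v_i$. For $x,a\ge0$ define
$$N(x):=|\{j\mid d_j\le x\}|,\qquad r(a):=\sum_{i=1}^nN(v_ia),\qquad\Delta(a):=|r(a)-k|.$$
Thus $r(a)$ counts the elements of $\mathcal A$ that are at most $a$. As in [CE14; RW15], the task is to compute the $k$th smallest element of $\mathcal A$,
$$a^*=\min\{a\ge0\mid r(a)\ge k\}.$$
The seats of all parties, including any ties, follow from $a^*$ in time $O(n)$.

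A *continuation* of $d$ is a continuous, strictly increasing function $\delta$ on $[0,\infty)$ with $\delta(j)=d_j$. It gives $N(x)=\lfloor\delta^{-1}(x)\rfloor+1$ for $x\ge d_0$. We charge unit cost for exact arithmetic, comparisons and floors, and for evaluating $d_j$ or $N(x)$.

We call $d$ *algebraic* if it has a semialgebraic continuation, that is, one whose graph is a finite Boolean combination of sets defined by polynomial inequalities. This holds whenever $\delta^{-1}$ is computed by a bounded number of field operations, roots and comparisons. Indeed, such a program has finitely many computation paths, each with a semialgebraic domain and output.

Our first condition replaces the sandwich. It concerns the number of divisors in an interval and allows the errors to accumulate without bound.

**Definition 1.** A *modulus* is a nonincreasing function $\omega:(0,\infty)\to(0,\frac12]$ for which $x\,\omega(x)$ is nondecreasing. It is *polynomial* if $\omega(x)=O(x^{-\gamma})$ as $x\to\infty$ for some $\gamma>0$.

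For $\beta\ge1$, the sequence $d$ is *$(\beta,\omega)$-regular* if there is a function $u(x)=cx^q$ with $c,q>0$ such that, for all $0\le x<y$,
$$\bigl|N(y)-N(x)-(u(y)-u(x))\bigr|\;\le\;\beta+\omega(u(y))\,\bigl(u(y)-u(x)\bigr). \tag{2}$$

The second condition is weaker. It says that an interval without divisors picks up only a few when it is scaled down.

**Definition 2.** For $B\ge1$, the sequence $d$ is *$B$-nearly log-concave* if $0\le x\le y$ and $N(x)=N(y)$ imply $N(\lambda y)-N(\lambda x)\le B$ for all $\lambda\in[0,1]$.

**Lemma 3.**

1. *If (1) holds, then $d$ is $(1+\overline\beta/\alpha,\omega)$-regular for every modulus $\omega$.*
2. *Suppose that for large $x$, the function $\delta^{-1}$ has a continuous derivative $c'x^{q-1}(1+O(x^{-\gamma}))$ with $c',q,\gamma>0$. Then $d$ is $(\beta,\omega)$-regular for some $\beta$ and some polynomial modulus $\omega$.*
3. *Every algebraic sequence satisfies the hypothesis of part 2.*
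4. *Every $(\beta,\omega)$-regular sequence is $4\beta$-nearly log-concave.*
5. *If $d_{j+1}/d_j$ is nonincreasing for $j\ge j_0\ge1$, then $d$ is $(j_0+1)$-nearly log-concave. If all gaps $d_{j+1}-d_j$ lie in $[g,g']$ with $g>0$, then $d$ is $(1+g'/g)$-nearly log-concave.*

The proof is in Appendix A.

We use two results of Frederickson and Johnson. Both are deterministic and read entries on demand.

* **(F1)** [FJ82] The $t$th smallest element in the union of $n$ sorted lists can be found in time $O(n\log(2+t/n))$.
* **(F2)** [FJ84] The $t$th smallest entry of a matrix with sorted rows and columns can be found in time $O(h\log(2t/h^2))$. Here $h$ is the minimum of $\sqrt t$ and the length of the shorter side. In particular, the time is $O(\sqrt t)$ if both sides have length at least $\sqrt t$.

Throughout, we abbreviate $L:=\log^+(k/n^2)$.

## 3. Fast Apportionment by Repeated Rescaling

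Given any estimate $a$, we can find $a^*$ by (F1) in time $O(n\log(2+\Delta(a)/n))$. Following Cheng and Eppstein, we therefore look for an estimate with $\Delta(a)=O(n)$. The earlier algorithms, including the jump-and-step procedure of [Puk14], get their estimate from a closed formula. We obtain it by iteration.

Suppose there were only one party, and $a$ had rank $m$. Then $a$ would be about $d_{m-1}/v_1$, while $a^*=d_{k-1}/v_1$. We apply the resulting correction for any number of parties and define the *rescaling step*
$$J(a):=a\cdot\frac{d_{k-1}}{d_{r(a)-1}}\quad\text{if } r(a)\ge2,\qquad J(a):=a\quad\text{otherwise.}$$
For $d_j=j+1$, this is the familiar adjustment of a trial multiplier by the factor $k/r(a)$. Using the divisors themselves means that we need not know the exponent $q$ or compute any powers.

Near the solution, one step multiplies the error by $O(\omega(k/n))$, up to an additive $O(\beta n)$. This holds however unevenly the votes are distributed.

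**Lemma 4.** *Let $d$ be $(\beta,\omega)$-regular, let $\varepsilon:=\omega(k/n)$, and assume $\varepsilon+\beta n/k\le1/100$. If $r(a)\ge k/2$, then $r(J(a))\ge k/2$ and*
$$\Delta(J(a))\le24\bigl(\beta n+\varepsilon\,\Delta(a)\bigr).$$

See Appendix B.1 for the proof.

When $\omega$ decays slowly, or $d$ is not regular, we also need a good starting value. With sorted votes, (F2) could select among every $G$th quotient of each party, where $G\approx k/n^2$. That takes time $O(n)$ and leaves an error of at most $nG$. Such thinning of lists is standard [FJ82; KKZZ19].

We avoid sorting the votes by sorting the integers $N(v_ia_0)$, where $a_0=d_{k-1}/\max_iv_i$ is the upper bound on $a^*$ used in [RW15]. By Definition 2, parties with equal counts at $a_0$ have almost equal counts at every smaller value.

**Algorithm 1:** $\mathrm{RescaleSelect}_d(\mathbf v,k)$

* **Step 1.** Set $a_0:=d_{k-1}/\max_iv_i$ and $a:=a_0$.
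* **Step 2.** If $k\le n^3$, do the following.
  * **Step 2.1.** Radix sort the parties by decreasing key $N(v_ia_0)$. Let $w_i$ be the smallest vote count among the parties with the same key as party $i$.
  * **Step 2.2.** Set $G:=\lceil k/n^2\rceil$ and $t:=\lceil k/G\rceil$. Use (F2) to find the $t$th smallest entry $b$ of the matrix $(d_{Gj-1}/w_i)_{1\le i\le n,\;1\le j\le t}$.
  * **Step 2.3.** Set $a:=\min\{a_0,b\}$.
* **Step 3.** While $\Delta(a)>n$ and $\Delta(J(a))\le\Delta(a)/2$, set $a:=J(a)$.
* **Step 4.** Compute $s_i:=N(v_ia)$ for all $i$ and finish with (F1).
  * If $r(a)<k$, return the $(k-r(a))$th smallest of the quotients $d_j/v_i$ with $j\ge s_i$.
  * Otherwise, return the $(r(a)-k+1)$th largest of the quotients $d_j/v_i$ with $j<s_i$.

None of $c$, $q$, $\beta$, $\omega$ or $B$ occurs in the algorithm.

**Lemma 5.** *Steps 1 and 2 take time $O(n)$ and produce a value $a$ with $r(a)\ge k$. If $d$ is $B$-nearly log-concave, then $\Delta(a)\le(B+2)\,n\,2^{3L}$.*

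The proof is in Appendix B.2. We can now state the main result.

**Theorem 6.** *Algorithm 1 computes $a^*$ for every divisor sequence. In the model of Section 2, it satisfies the following bounds with absolute implied constants.*

*(a) If $d$ is $(\beta,\omega)$-regular, the running time is*
$$O\!\left(n\log(2\beta)+n\,\frac{\log^+(k/n^2)}{\log\bigl(1/\omega(k/n)\bigr)}\right).$$

*(b) If $d$ is $B$-nearly log-concave, the running time is $O\bigl(n\log(2B)+n\log^+(k/n^2)\bigr)$.*

**Proof.** Step 3 terminates because each iteration at least halves $\Delta(a)$, and the loop stops once $\Delta(a)\le n$. The quotients with $j<s_i$ are exactly the $r(a)$ elements of $\mathcal A$ that are at most $a$. Hence both cases of Step 4 return the $k$th smallest element of $\mathcal A$.

Step 4 selects an element of rank at most $\Delta(a)+1$ from $n$ sorted lists, where finite lists are padded with dummy elements. It therefore takes time $O(n\log(2+\Delta(a)/n))$. Each test and update in Step 3 takes time $O(n)$.

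Let $\Delta_0$ be the error after Step 2. The loop runs $O(\log(2+\Delta_0/n))$ times and never increases the error. The total time is thus $O(n\log(2+\Delta_0/n))$, and Lemma 5 gives (b).

For (a), put $\varepsilon:=\omega(k/n)$. By Lemma 3, part (b) applies with $B=4\beta$. This already proves (a) in two cases:

* If $\varepsilon>1/576$, then $\log(1/\varepsilon)<10$.
* If $k<200\beta n$, then $L\le\log(200\beta)$.

So assume $\varepsilon\le1/576$ and $k\ge200\beta n$. Then $\varepsilon+\beta n/k\le1/100$. The loop starts with $r(a)\ge k$, so Lemma 4 applies to every iterate.

If $\Delta(a)\ge96\beta n$, Lemma 4 gives $\Delta(J(a))\le\Delta(a)/4+\Delta(a)/24$, and the loop continues. It therefore ends with $\Delta(a)<96\beta n$, and Step 4 takes time $O(n\log(2\beta))$.

It remains to count the iterations. Let $\Delta_m$ be the error after $m$ of them. We have $24\varepsilon\le\sqrt\varepsilon\le1/4$, and $\Delta_0\le6\beta n\,2^{3L}$ by Lemma 5. Iterating Lemma 4 yields
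$$\Delta_m\le\frac{24\beta n}{1-24\varepsilon}+(24\varepsilon)^m\Delta_0\le32\beta n+6\beta n\,\varepsilon^{m/2}\,2^{3L}.$$
If the loop reaches $m=\lceil6L/\log(1/\varepsilon)\rceil$ iterations, the error is at most $38\beta n$. At most $\lceil\log(38\beta)\rceil$ further halvings are then possible. This proves (a). ∎

**Corollary 7.** *In the model of Section 2, Algorithm 1 takes time $O(n)$ for all votes and house sizes on every sequence that is regular with a polynomial modulus. This includes every algebraic sequence and every sequence satisfying (1). The implied constant depends only on the sequence.*

**Proof.** We have $L\le\log^+(k/n)$. For a polynomial modulus, $\log(1/\omega(x))\ge\max\{1,\gamma\log x-O(1)\}$. The fraction in Theorem 6(a) is therefore bounded. Lemma 3 gives the two special cases. ∎

Corollary 7 contains the linear-time guarantee of [RW15, Theorem 3]. Under (1), our bound grows logarithmically with the relative width $(\overline\beta-\underline\beta)/\alpha$ of the sandwich. The bound on the candidate set in [RW15] grows linearly with it.

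## 4. Comparison with All Black-Box Algorithms

We now show that both the threshold $n^2$ and the denominator in Theorem 6 are necessary. A *black-box algorithm* receives the votes and $k$, and it may know $\beta$ and $\omega$. It learns about the divisor sequence only by querying $\delta$ or $\delta^{-1}$ at nonnegative real arguments. Its other computations are unrestricted. Evaluations of $d_j$ and $N(x)$ reduce to such queries, so Algorithm 1 is of this kind.

**Theorem 8.** *Let $\omega$ be a modulus, $n\ge2$ and $k\ge1$. Every deterministic black-box algorithm that computes $a^*$ for all $(1,\omega)$-regular sequences needs, in the worst case, at least*
$$\frac n8\left(\frac{\log\bigl(k/(6n^2)\bigr)}{\log\bigl(36/\omega(k/n)\bigr)}-1\right)$$
*queries.*

The proof uses two known ideas. Hiding perturbations between query points is standard for root finding, see e.g. [Sik82]. Rounds that leave half of the summands untouched appear in lower bounds for finite sums [WS16]. In our setting all parties share one function $\delta$, so we give each party its own window of arguments. A typical party has about $k/n$ seats, which leaves room for $n$ disjoint windows of width about $k/n^2$.

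**Proof.** Put
$$\kappa:=k/n,\qquad\mu:=\omega(\kappa)/36,\qquad\ell_t:=\mu^t\,\frac{k}{6n^2},\qquad p:=\Bigl\lfloor\frac{n-2}4\Bigr\rfloor.$$
Then $2p+1\le n/2$ and $p+1\ge n/8$. Let $T$ be the largest integer with $\ell_T>1$, so that $T\ge\log\ell_0/\log(1/\mu)-1$. If $T\le0$, there is nothing to prove. Otherwise we show that $T(p+1)$ queries do not suffice.

*The sequences.* Call $\varphi(x)=x+h(x)$ *admissible* if $h$ is continuous and piecewise linear, has slopes of absolute value at most $6\mu$, and vanishes at $0$ and on $[3\kappa,\infty)$. Such a $\varphi$ is an increasing bijection of $[0,\infty)$. We use $\delta=\varphi^{-1}$, so that $N(x)=\lfloor\varphi(x)\rfloor+1$.

The resulting sequence is $(1,\omega)$-regular with $u(x)=x$. To see this, it suffices to check that $|h(y)-h(x)|\le\omega(y)(y-x)$ for $x<y$.

* If $y\le6\kappa$, this follows from $\omega(y)\ge\omega(6\kappa)\ge\omega(\kappa)/6=6\mu$.
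* If $y>6\kappa$, the left side vanishes unless $x<3\kappa$. In that case it is at most $18\mu\kappa=\kappa\omega(\kappa)/2\le y\omega(y)/2\le\omega(y)(y-x)$.

*The invariant.* Fix the votes $v_i:=1+(i-1)/n$. Their sum $V$ satisfies $n\le V<3n/2$. The answer to either kind of query reveals one point $(x,\varphi(x))$, and we then call $x$ *marked*.

We answer the queries in rounds of $p+1$, adding dummy queries at $0$ if the algorithm stops early. After $t$ rounds we maintain an admissible $\varphi_t$, a center $z_t$ and open windows
$$W_i=\bigl(v_i(z_t-\ell_t),\,v_i(z_t+\ell_t)\bigr)$$
with the following properties.

* **(I1)** The function $\varphi_t$ agrees with all answers given so far.
* **(I2)** The windows are disjoint subsets of $(0,3\kappa)$, the slope of $\varphi_t$ is $1$ on each of them, and $\sum_i\varphi_t(v_iz_t)=k$.
* **(I3)** The windows together contain at most $p$ marked points.

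Initially, let $\varphi_0(x)=x$ and $z_0=k/V\in(2\kappa/3,\kappa]$. Since $\ell_0=\kappa/(6n)$, the windows lie in $(0,3\kappa)$. They are disjoint because
$$v_{i+1}(z_0-\ell_0)-v_i(z_0+\ell_0)>z_0/n-4\ell_0>0.$$

*One round.* Answer the next $p+1$ queries according to $\varphi_t$. The windows now contain at most $2p+1\le n/2$ marked points. Hence the set $U$ of parties whose windows contain no marked point has size at least $n/2$. Put $s:=V\ell_{t+1}/|U|\le3\mu\ell_t$.

Define a continuous function $g$ as follows. On each window $W_i$ with $i\in U$, it equals $s$ on the middle half and falls linearly to $0$ on the two outer quarters. Everywhere else it is $0$. Each quarter has length at least $\ell_t/2$, so the slopes of $g$ are at most $6\mu$ in absolute value.

Since $\varphi_t$ has slope $1$ on the windows, both functions $\varphi^\pm:=\varphi_t\mp g$ are admissible. Both agree with all answers, because $g$ vanishes at every marked point. For $|a-z_t|\le\ell_t/2$ we have
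$$\sum_i\varphi^\pm(v_ia)=k+V(a-z_t)\mp V\ell_{t+1}. \tag{3}$$

Consider the two centers $z^\pm:=z_t\pm\ell_{t+1}$ and their windows, defined with $\ell_{t+1}$. As $2\ell_{t+1}\le\ell_t/2$, these windows lie in the middle halves of the old ones. By (3), both pairs $(\varphi^+,z^+)$ and $(\varphi^-,z^-)$ satisfy (I2). The two families of windows are disjoint from each other, so one family contains at most $p$ marked points. We continue with that choice.

*The end.* In round $T$, both functions $\varphi^\pm$ agree with all $T(p+1)$ answers. Let $z:=z_{T-1}$ and recall that $\varphi(x)<N(x)\le\varphi(x)+1$. Equation (3) gives:

* For $\varphi^-$, we have $r(z)>k+V\ell_T>k$, so $a^*\le z$.
* For $\varphi^+$, we have $r(z)\le k-V\ell_T+n<k$, so $a^*>z$.

An algorithm that has stopped by now is wrong on one of the two sequences. ∎

**Corollary 9.** *Fix $\beta\ge1$ and a modulus $\omega$. The worst-case time complexity of deterministic black-box algorithms on the class of $(\beta,\omega)$-regular sequences is*
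$$\Theta\!\left(n+n\,\frac{\log^+(k/n^2)}{\log\bigl(1/\omega(k/n)\bigr)}\right).$$
*This is $O(n)$ uniformly in $k$ if and only if $\omega$ is polynomial. For fixed $B\ge4$, the complexity on the class of $B$-nearly log-concave sequences is $\Theta(n+n\log^+(k/n^2))$.*

**Proof.** The upper bounds are Theorem 6.

The sequence $d_j=j+1$ belongs to all these classes. For this sequence every vote must be read, since making an unread vote large enough lowers $a^*$. This gives the lower bound $\Omega(n)$.

Write $\varepsilon=\omega(k/n)\le1/2$. Then $\log(36/\varepsilon)\le7\log(1/\varepsilon)$, so Theorem 8 gives the lower bound $nL/(56\log(1/\varepsilon))-O(n)$. Together, the two lower bounds prove the first claim.

If the bound is $O(n)$, take $n=2$. Then $\log(1/\omega(k/2))=\Omega(\log k)$, and monotonicity shows that $\omega$ is polynomial. The converse was shown in the proof of Corollary 7.

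For the last claim, take $\omega\equiv1/2$ and use part 4 of Lemma 3. ∎

These lower bounds concern classes of sequences. The hard sequence depends on $n$, $k$ and the algorithm. Its continuation is piecewise linear and hence semialgebraic, which is consistent with Corollary 7 because the constant there depends on the sequence. An algorithm designed for one known sequence can also be faster, as the last row of Table 1 shows.

## 5. Conclusion

Given unit-cost access to divisors and ranks, one algorithm evaluates every algebraic and every almost linear divisor method in linear time, for any house size. It does the same for every log-concave method as long as $k=O(n^2)$. On the regular and the nearly log-concave classes, its dependence on $n$ and $k$ is optimal among deterministic black-box algorithms.

Our analysis assumes exact arithmetic. We have not studied rounding errors or measured running times, and for almost linear sequences the algorithm of Reitzig and Wild remains simpler to implement.

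## A. Scope of the Two Conditions

We prove the five parts of Lemma 3.

**Part 1.** Take $u(x)=x/\alpha$. From $\alpha j\le d_j\le\alpha j+\overline\beta$ we get
$$-\overline\beta/\alpha\le N(x)-u(x)\le1\qquad(x\ge0).$$
The left side of (2) is therefore at most $1+\overline\beta/\alpha$.

**Part 2.** Take $u(x)=(c'/q)x^q$ and put $\psi:=\delta^{-1}\circ u^{-1}$. By the chain rule, $\psi'(z)=1+O(z^{-\gamma/q})$. Let $\theta:=\min\{\gamma/q,1/2\}$. Choose $C>0$ and $z_0>u(d_0)$ such that $|\psi'(z)-1|\le Cz^{-\theta}\le1/4$ for all $z\ge z_0$.

For $z_0\le X<Y$ we have $X^{1-\theta}\ge XY^{-\theta}$. Integration thus gives
$$|\psi(Y)-\psi(X)-(Y-X)|\le\frac C{1-\theta}\bigl(Y^{1-\theta}-X^{1-\theta}\bigr)\le2CY^{-\theta}(Y-X).$$

The function $\omega(z):=\min\{1/2,\,2Cz^{-\theta}\}$ is a polynomial modulus. Since $N(x)-\psi(u(x))\in(0,1]$ for $x\ge d_0$, inequality (2) holds with additive term $1$ whenever $u(x)\ge z_0$.

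On the bounded range where $u(x)\le z_0$, the value $|N(x)-u(x)|$ is at most some constant $M$. Splitting intervals at $u^{-1}(z_0)$ gives (2) for all $x<y$ with $\beta=1+2M$.

**Part 3.** The inverse of a semialgebraic function is semialgebraic. Hence $P(x,\delta^{-1}(x))=0$ for some nonzero polynomial $P$ [BCR98, Chapter 2], which we may take to be squarefree.

By Puiseux's theorem [Wal04, Chapter 2], the roots of $P(x,\cdot)$ are given for large $x$ by convergent Laurent series in $x^{-1/e}$, for some integer $e\ge1$. These roots are distinct for large $x$, so the continuous function $\delta^{-1}$ eventually coincides with one of them:
$$\delta^{-1}(x)=\sum_{m\le m_0}c_m\,x^{m/e},\qquad c_{m_0}\ne0.$$
As $\delta^{-1}(x)\to+\infty$, we have $m_0\ge1$ and $c_{m_0}>0$. Termwise differentiation gives the hypothesis of part 2 with $q=m_0/e$ and $\gamma=1/e$.

**Part 4.** Let $x<y$ with $N(x)=N(y)$, and put $D:=u(y)-u(x)$. By (2), $D\le\beta+D/2$, so $D\le2\beta$. For $0<\lambda\le1$, another application of (2) gives
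$$N(\lambda y)-N(\lambda x)\le\beta+\tfrac32\lambda^qD\le4\beta.$$
The cases $x=y$ and $\lambda=0$ are trivial.

**Part 5.** Let $x\le y$ with $N(x)=N(y)=m$. If $m=0$, then $N(\lambda y)=0$ and there is nothing to show. Otherwise $d_{m-1}\le x\le y<d_m$.

For the first claim, suppose that $(\lambda x,\lambda y]$ contains both $d_i$ and $d_{i+1}$ for some $i\ge j_0$. Then $d_{i+1}\le y<d_m$, so $i<m-1$ and $x>0$. It follows that
$$\frac{d_{i+1}}{d_i}<\frac yx<\frac{d_m}{d_{m-1}},$$
which contradicts the monotonicity of the ratios. The interval therefore contains at most one divisor of index at least $j_0$, and at most $j_0$ others.

For the second claim, note that $(\lambda x,\lambda y]$ has length less than $g'$. It thus contains at most $1+g'/g$ divisors. ∎

## B. Lemmata and Proofs

### B.1. Proof of Lemma 4

*Normalization.* Let $S:=\sum_iv_i^q$. Replace each divisor $d_j$ by $u(d_j)$, each vote count $v_i$ by $v_i^q/S$, and each estimate $a$ by $S\,u(a)$. The product $v_ia$ becomes $u(v_ia)$, so all ranks are preserved. The substitution also commutes with $J$, because $u$ is a multiple of a power function. For the analysis we may thus assume
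$$u(x)=x\qquad\text{and}\qquad\sum_iv_i=1.$$
Put $\kappa:=k/n$ and $\eta:=\varepsilon+\beta n/k\le1/100$. In particular, $k\ge100n$.

*One estimate for both $N$ and $r$.* The two monotonicity properties of a modulus imply, for all $y>0$,
$$\omega(y)\le\varepsilon\max\{1,\kappa/y\}\le\varepsilon(1+\kappa/y).$$
Consequently $\sum_iv_i\,\omega(v_iy)\le\varepsilon(1+k/y)$.

We apply (2) directly for $F=N$. For $F=r$, we apply it to each pair $(v_ix,v_iy)$ and sum. In both cases we obtain
$$|F(y)-F(x)-(y-x)|\le\beta n+\varepsilon\,(1+k/y)\,(y-x)\qquad(0\le x<y). \tag{4}$$
Taking $x=0$ and using $0\le F(0)\le n$ gives, for all $y\ge0$,
$$|F(y)-y|\le2\beta n+\varepsilon k+\varepsilon y\le2\eta k+\eta y. \tag{5}$$
If $F(y)=m\ge k/2$, then (5) yields $|m-y|\le4\eta m+\eta y\le5\eta m+\eta|m-y|$. Hence
$$|y-m|\le6\eta m. \tag{6}$$

*Every step lands near the solution.* Let
$$m:=r(a)\ge k/2,\qquad z:=d_{m-1},\qquad z^*:=d_{k-1},\qquad\tau:=a/z.$$
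Then $N(z)=m$ and $N(z^*)=k$, and the new estimate is $a':=J(a)=\tau z^*$.

Applying (6) to $a$, $z$ and $z^*$, we find
$$|\tau-1|\le\frac{12\eta}{1-6\eta}\le13\eta\qquad\text{and}\qquad|z^*-k|\le6\eta k.$$
It follows that $|a'-k|\le(19\eta+78\eta^2)k\le20\eta k$, and so $0.8k\le a'\le1.2k$. By (5),
$$\Delta(a')\le20\eta k+2\eta k+1.2\eta k\le24\eta k=24(\beta n+\varepsilon k).$$
Since $24\eta<1/2$, this shows $r(a')\ge k/2$. It also proves the lemma in the case $\Delta(a)\ge k$.

*Contraction.* Now let $\Delta:=\Delta(a)<k$ and $D:=|z^*-z|$. Note that $a'-a=\tau(z^*-z)$. Both $z^*$ and $a'$ are at least $0.8k$. The factor $1+k/y$ in (4) is therefore at most $3$ for each of the pairs $\{z,z^*\}$ and $\{a,a'\}$. This gives
$$|(k-m)-(z^*-z)|\le\beta n+3\varepsilon D, \tag{7}$$
$$|(r(a')-m)-\tau(z^*-z)|\le\beta n+3\varepsilon\tau D. \tag{8}$$

From (7) we get $D\le(\Delta+\beta n)/(1-3\varepsilon)\le1.04\,(\Delta+\beta n)$. Combining (7) and (8), and using $\tau\le1.13$ and $\varepsilon\le\eta$, we obtain
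$$\begin{aligned}
\Delta(a')&\le2\beta n+\bigl(3\varepsilon(1+\tau)+|\tau-1|\bigr)D\\
&\le2\beta n+20\eta D\\
&\le2\beta n+21\eta\,(\Delta+\beta n).
\end{aligned}$$
Finally, $21\eta\beta n\le\beta n$, and $\eta\Delta\le\varepsilon\Delta+\beta n$ because $\Delta<k$. Thus $\Delta(a')\le24\beta n+21\varepsilon\Delta$. ∎

### B.2. Proof of Lemma 5

Every key $N(v_ia_0)$ is at most $k$, with equality for a largest party. Hence $k\le r(a_0)\le nk$.

If $k>n^3$, then $a=a_0$ and $k\le(k/n^2)^3=2^{3L}$, which proves the claim. Assume from now on that $k\le n^3$.

*Time.* The keys are integers in $[0,n^3]$, so radix sort in base $n$ takes time $O(n)$. A party with a larger key has more votes. After sorting we thus have $w_1\ge\dots\ge w_n$, and the matrix in Step 2.2 has sorted rows and columns. Since $t\le n^2$, both of its sides have length at least $\sqrt t$. By (F2), the selection takes time $O(\sqrt t)=O(n)$.

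*Rank of $b$.* Let $r_w(x):=\sum_iN(w_ix)$. As $w_i\le v_i$, we have $r_w\le r$. The entry in position $(i,j)$ is at most $b$ exactly if $N(w_ib)\ge Gj$. At least $t$ entries are at most $b$, so
$$r(b)\ge r_w(b)\ge Gt\ge k.$$
Together with $r(a_0)\ge k$, this shows $r(a)\ge k$.

For an upper bound, let $m_i$ be the number of divisors strictly below $w_ib$. Row $i$ has $\min\{t,\lfloor m_i/G\rfloor\}$ entries strictly below $b$. The whole matrix has at most $t-1$ such entries, so $\sum_i\lfloor m_i/G\rfloor\le t-1$. Since $N(w_ib)\le m_i+1\le G\lfloor m_i/G\rfloor+G$, we get
$$r_w(b)\le G(t-1)+nG<k+nG.$$

*Error from replacing the votes.* By construction, $N(w_ia_0)=N(v_ia_0)$. Moreover, $a=\lambda a_0$ for some $\lambda\in[0,1]$. If $d$ is $B$-nearly log-concave, then $N(v_ia)\le N(w_ia)+B$ for every $i$. Using $a\le b$, we conclude that
$$r(a)\le r_w(b)+Bn<k+(G+B)\,n.$$
As $G\le2^L+1$, it follows that $\Delta(a)\le(B+2)\,n\,2^{L}$. ∎

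## C. Index of Used Notation

| Symbol | Meaning |
|---|---|
| $n$, $k$, $v_i$ | number of parties, house size, votes |
| $d$, $\delta$ | divisor sequence and a continuation |
| $N(x)$ | number of divisors that are at most $x$ |
| $\mathcal A$, $a^*$ | multiset of the quotients $d_j/v_i$, and its $k$th smallest element |
| $r(a)$, $\Delta(a)$ | rank of $a$ in $\mathcal A$, and the distance of that rank from $k$ |
| $J$ | rescaling step |
| $u$, $\beta$, $\omega$ | power law, additive error and modulus in Definition 1 |
| $B$ | constant in Definition 2 |
| $L$, $\kappa$, $\varepsilon$ | $\log^+(k/n^2)$, $\;k/n$, $\;\omega(k/n)$ |
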